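# Monotonicity and Exact Convergence Rates of Online Gradient Method with Penalty for BP Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The online gradient method is usually analysed as a non-descent method. We show that, for a BP network with a squared penalty, an analytic transfer function and a fixed order of samples, it becomes a descent method after finitely many epochs. This holds for almost every initial weight and for learning rates of order $n^{-a}$, $2/3<a\le1$, provided that no step has weight decay factor zero. No smallness condition and no condition on the stationary points is needed. For $a=1$ the total error is eventually monotone for every initial weight, and the weights converge with an exact rate along a definite direction. When this rate is a power rate, every analytic function of the weights is eventually monotone. In the remaining case the same statement is reduced to the non-oscillation of analytic gradient flows.

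**Key words:** online gradient method, penalty, monotonicity, convergence rate, non-oscillation

**MR subject classification:** 68T07, 90C26, 37N40

## 1 Introduction

The online gradient method corrects the weights of a network after each training sample. A correction that helps one sample may harm the others, so a whole epoch need not reduce the total error. Shao, Wu and Liu [1], building on [2], studied this question for a three-layer network with a squared penalty. They used a fixed order of samples and the learning rates

$$\frac1{\eta_n}=\frac1{\eta_{n-1}}+\beta.\tag{1.1}$$

They proved that the total error does not increase from epoch to epoch and that its gradient tends to zero, assuming that $\beta$ is large, $\eta_0$ is small and the output weights stay bounded. With finitely many stationary points, they also obtained convergence of the weights.

Later work removed several of these hypotheses but gave up monotonicity. Boundedness follows from the penalty itself, and more general rates and orders are allowed (see [3] and [4]). Under a Łojasiewicz inequality, Li, Milzarek and Qiu [5] proved convergence of the iterates for rates of order $n^{-a}$, $1/2<a\le1$, with upper bounds on the speed. Composite problems are treated in [6] and [7], and strongly convex ones in [8]. The analyses in [5]–[7] use only approximate descent. To our knowledge, it has been open whether the error itself stops oscillating outside the parameter range of [1], and what the exact speed is without convexity.

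We answer both questions for analytic transfer functions. Under (1.1), with arbitrary $\eta_0$, $\beta$ and initial weights, the total error is eventually monotone. Unless the weights at the ends of the epochs become constant, their deviation from the limit is asymptotic to a nonzero vector times $n^{-\alpha}$, $n^{-\alpha}\log n$ or $(\log n)^{-\nu}$. For almost every initial weight, eventual strict descent holds throughout $2/3<a\le1$. The stationary points may be degenerate and non-isolated.

Our proofs adapt the characteristic exponents of Kurdyka, Mostowski and Parusiński [9]. The corresponding exact rates for gradient flows are due to Choi and Hung [10]. We also use modified equations (see [11]), shadowing (see [12]) and a null-set argument in the spirit of saddle avoidance (see [13] and [14]).

Throughout, $\|\cdot\|$ is the Euclidean norm, and $c$, $C$ are positive constants independent of $n$. We write $y_n\asymp z_n$ if $cz_n\le y_n\le Cz_n$ for large $n$.

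Section 2 specifies the algorithm, and Section 3 states the theorems. Section 4 gives two examples that limit possible extensions. The lemmas and proofs are in the Appendix.

## 2 Online Gradient Method with Penalty

The network has $p$ inputs, $q$ hidden units and one output. Its output weights are $w_0\in\mathbf R^q$, and the weights of hidden unit $i$ are $w_i\in\mathbf R^p$. Put $W=(w_0,\dots,w_q)\in\mathbf R^d$, $d=q+pq$. Given samples $\{\xi^j,O^j\}_{j=1}^J$, a transfer function $g$ and $\lambda>0$, the total error is

$$E=\sum_{j=1}^Jf_j,\qquad f_j(W)=\frac12\Big(O^j-g\Big(\sum_{i=1}^qw_{0i}\,g(w_i\cdot\xi^j)\Big)\Big)^2+\frac\lambda J\|W\|^2.\tag{2.1}$$

The algorithm of [1] is

$$W^{nJ+j}=W^{nJ+j-1}-\eta_n\nabla f_j(W^{nJ+j-1}),\qquad j=1,\dots,J;\ n=0,1,\dots.\tag{2.2}$$

We use the rates

$$\eta_n=\eta_0(1+\beta\eta_0n)^{-a},\tag{2.3}$$

which coincide with (1.1) when $a=1$.

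We call $x_n=W^{nJ}$ the *orbit*. For analytic $g$, composing the steps of one epoch gives

$$x_{n+1}=T(x_n,\eta_n),\qquad T(x,\eta)=x-\eta\nabla E(x)+\eta^2R(x,\eta).\tag{2.4}$$

Here $R$ is analytic on $\mathbf R^d\times\mathbf R$ and $R(x,0)=\sum_{i<j}\nabla^2f_j(x)\nabla f_i(x)$.

## 3 Main Theorems

We make two standing assumptions.

**(B1)** $g$ is real analytic on $\mathbf R$, and $g$ and $g'$ are bounded.

**(B2)** The rates are given by (2.3), with $\eta_0>0$, $\beta>0$ and $2/3<a\le1$.

**Remark 3.1** Analyticity is not assumed in [1]. It holds for the logistic function used there, and for $\tanh$, $\arctan$ and $\operatorname{erf}$. Assumptions (A2)–(A4) of [1] are all dropped.

A real sequence is *eventually monotone* if, from some index on, it is strictly decreasing, strictly increasing or constant.

**Theorem 3.1 (Monotonicity)** (i) *Suppose that $2\lambda\eta_n\ne J$ for all $n$. Then, for Lebesgue almost every $W^0$,*

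$$E(W^{(n+1)J})<E(W^{nJ})\quad\text{for all large }n.\tag{3.1}$$

(ii) *If $a=1$, then $E(W^{nJ})$ is eventually monotone for every $W^0$.*

**Theorem 3.2 (Boundedness)** *For every $W^0$, the sequence $\{W^k\}$ is bounded.*

**Theorem 3.3 (Convergence)** *For every $W^0$, the sequence $\{W^k\}$ converges to a stationary point $W^*$ of $E$, and $\log\|W^{nJ}-W^*\|/\log n$ has a limit in $[-\infty,0]$.*

*Let $a=1$ and $H=\nabla^2E(W^*)$. Then exactly one of the following holds, where $u$ is a nonzero vector.*

(a) *$W^{nJ}=W^*$ for all large $n$.*

(b) *$W^{nJ}-W^*=n^{-\alpha}(\log n)^m(u+o(1))$, with $\alpha>0$ and $m\in\{0,1\}$. If $m=1$, then $\alpha$ is an integer. If $m=1$ or $\alpha$ is not an integer, then $Hu=\alpha\beta u$.*

(c) *$W^{nJ}-W^*=(\log n)^{-\nu}(u+o(1))$, with $\nu\in(0,1]$ rational and $Hu=0$.*

The last theorem refers to the following statement, long known as the non-oscillation conjecture.

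**(NO)** *If $f$ and $h$ are real analytic near $0\in\mathbf R^D$, and a solution of $\dot\chi=-\nabla f(\chi)$ tends to $0$, then $h(\chi(t))$ has constant sign ($+$, $-$ or $0$) for large $t$.*

Proofs have been announced in the preprints [15] and [16]. We have not verified them, so we keep the dependence explicit. Nothing else in this paper uses (NO).

**Theorem 3.4 (Non-oscillation)** *Let $a=1$, let $0\le j<J$, and let $\varphi$ be real analytic near $W^*$. In cases* (a) *and* (b)*, and so whenever $H$ is nonsingular, $\varphi(W^{nJ+j})$ is eventually monotone in $n$. Given* (NO)*, the same is true in case* (c).

For instance, $\varphi$ may be a single weight, the output at any input, or the error on a finite test set.

**Remark 3.2** Theorem 3.2 and the existence of the limit $W^*$ are essentially known (see [3] and [5]). The new assertions are those on monotonicity, exact rates and non-oscillation.

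**Remark 3.3** For arbitrary parameters, descent from the first epoch is impossible. If $J=1$ and $\nabla E(W^0)\ne0$, then $E(W^1)\to\infty$ as $\eta_0\to\infty$.

**Remark 3.4** The proofs apply to the bounded orbits of (2.2) for any real analytic $f_j$ with nonconstant sum, and hence to deeper networks. In Theorem 3.1(i), one then assumes that no step has an identically vanishing Jacobian determinant.

## 4 Examples

**Example 4.1** The exceptional set in Theorem 3.1(i) can be nonempty. Take $g=1+\tanh$, $p=q=1$, $\lambda=\beta=a=1$, $\eta_0=1/2$, and the two samples $(10,0)$ and $(6,2)$. The origin is stationary, and

$$H=\nabla^2E(0)=\begin{pmatrix}4&4\\4&2\end{pmatrix},\qquad R(0,0)=\begin{pmatrix}2&-6\\-6&1\end{pmatrix}\begin{pmatrix}1\\0\end{pmatrix}=\begin{pmatrix}2\\-6\end{pmatrix}.$$

Let $x^\pm$ be the coordinates along the eigenvectors of $H$ for the eigenvalues $3\pm\sqrt{17}$. Take a small square $|x^\pm|\le\varepsilon$ containing no other stationary point. For large $n$, the map $T(\cdot,\eta_n)$ sends the square into the strip $|x^+|\le\varepsilon$ and pushes the sides $x^-=\pm\varepsilon$ outwards. So the image of an arc joining these sides within the square contains another such arc. By compactness, some orbit starting at a late epoch stays in the square. It comes from some $W^0$ by Lemma 5.4, and it converges to $0$.

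Theorem 3.3 and equation (5.9) give $x_n=n^{-1}(u+o(1))$ with $(H-I)u=R(0,0)$. Thus $u=(-2,2)^T$ and $E(x_n)-E(0)\sim-4n^{-2}$. By Theorem 3.1(ii), the total error is eventually strictly *increasing*.

**Example 4.2** In the generality of Remark 3.4, Theorem 3.1(i) fails for $0<a\le1/2$. On $\mathbf R^2=\mathbf C$, take

$$f_j=\tfrac12\operatorname{Re}(e^{-2\pi\mathrm ij/3}z^2)\quad(j=1,2,3),\qquad f_4=\operatorname{Re}z,\qquad f_5=\tfrac14(|z|^2-1)^2-\operatorname{Re}z.$$

Then $E=\frac14(|z|^2-1)^2$ and $R(e^{\mathrm i\theta},0)=(2\psi(\theta)+\frac{\sqrt3}2\mathrm i)e^{\mathrm i\theta}$, where $\psi(\theta)=\cos\theta-\frac34$. For $x_n=(1+s_n)e^{\mathrm i\theta_n}$, equation (2.4) gives

$$s_{n+1}=(1-2\eta_n)s_n+2\eta_n^2\psi(\theta_n)+O\big(\eta_n(|s_n|+\eta_n)^2\big),$$

$$\theta_{n+1}=\theta_n+\eta_n^2\big(\tfrac{\sqrt3}2+O(|s_n|+\eta_n)\big).$$

Let $\eta_0$ and $|s_0|$ be small. Since $\eta_n/\eta_{n+1}=1+o(\eta_n)$, we have $s_n=O(\eta_n)$. Then $\varepsilon_n=s_n/\eta_n-\psi(\theta_n)$ satisfies $\varepsilon_{n+1}=(1-2\eta_n)\varepsilon_n+o(\eta_n)$, so $\varepsilon_n\to0$. Hence

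$$E(x_n)=\eta_n^2\big(\psi(\theta_n)^2+o(1)\big).$$

The angle makes a full turn between epochs $n$ and $Cn$, while $\eta_n$ changes by a bounded factor. Since $\psi$ has both zero and nonzero values, $E(x_n)$ is not eventually monotone.

We leave the range $1/2<a\le2/3$ open.

## 5 Appendix

Put

$$v_n=\nabla E(x_n),\qquad t_n=1+\sum_{k<n}\eta_k,\qquad\tau_n=n+\frac1{\beta\eta_0}.$$

Then $\eta_n=\kappa\tau_n^{-a}$ for a constant $\kappa$, which equals $1/\beta$ if $a=1$. We have $t_n\asymp n^{1-a}$ for $a<1$, and $t_n\asymp\log n$ for $a=1$.

An orbit is *fast* if $\|x_n-W^*\|=O(t_n^{-1-\delta})$ for some $W^*$ and some $\delta>0$. When considering a single convergent orbit, we translate so that $W^*=0$ and $E(0)=0$, and put $H=\nabla^2E(0)$. We write $P(y)$ for the orthogonal projection onto the sum of the positive eigenspaces of $\nabla^2E(y)$.

We use the following known results. Here $f$ is real analytic near $0$, $f(0)=0$ and $r=\|x\|$.

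**(F1)** (Łojasiewicz and Bochnak–Łojasiewicz; see [9].) Near $0$, we have $|f|^\theta\le C\|\nabla f\|$ for some $\theta\in(0,1)$, and $|f|\le Cr\|\nabla f\|$.

**(F2)** ([9, Proposition 4.2].) For each $\varepsilon>0$ there are $C$ and a finite set of positive rationals with the following property. Every $x$ near $0$ with $f(x)\ne0$ and $|x\cdot\nabla f(x)|\ge\varepsilon r\|\nabla f(x)\|$ satisfies $C^{-1}r^l\le|f(x)|\le Cr^l$ for some $l$ in this set.

**(F3)** ([9, Sections 6 and 7].) Let $\chi(t)\to0$ be a nonconstant solution of $\dot\chi=-\nabla f(\chi)$. Then $\chi/\|\chi\|$ converges, and $f(\chi)/\|\chi\|^l$ has a finite positive limit for some rational $l$. The length of $\chi([t,\infty))$ is asymptotic to $\|\chi(t)\|$.

**(F4)** (Janet–Cartan; see [17, Chapter 1].) A real analytic Riemannian metric has local analytic isometric embeddings into a Euclidean space.

**Lemma 5.1** *A bounded orbit converges to a stationary point $W^*$, and $\sum\eta_n\|v_n\|<\infty$. If the orbit is not fast, then* (3.1) *holds and $\|x_n-W^*\|=t_n^{-\nu+o(1)}$ for some $\nu>0$.*

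*Proof.* All estimates are for large $n$.

*Step 1: convergence.* As $a>2/3$, we can fix $\sigma>1$ with $\eta_n=o(t_n^{-\sigma-1})$. Put $\gamma_n=\|v_n\|+t_n^{-\sigma-1}$. By (2.4),

$$x_{n+1}-x_n=-\eta_n(v_n+o(\gamma_n)),\qquad E(x_{n+1})-E(x_n)=-\eta_n\big(\|v_n\|^2+o(\gamma_n^2)\big).\tag{5.1}$$

Also $t_n^{-2\sigma-1}-t_{n+1}^{-2\sigma-1}\sim(2\sigma+1)\eta_nt_n^{-2\sigma-2}$. Hence $E(x_n)+t_n^{-2\sigma-1}$ decreases strictly to a limit $E^*$, and $e_n=E(x_n)-E^*+t_n^{-2\sigma-1}>0$ satisfies

$$e_n-e_{n+1}\ge\tfrac13\eta_n\gamma_n^2.\tag{5.2}$$

By (F1) and compactness, $|E(x_n)-E^*|^\theta\le C\|v_n\|$ for some $\theta<1$. We may take $\theta\ge(\sigma+1)/(2\sigma+1)$, so that $e_n^\theta\le C\gamma_n$. Concavity and (5.2) give $e_n^{1-\theta}-e_{n+1}^{1-\theta}\ge c\eta_n\gamma_n$. Therefore

$$\sum_{k\ge n}\eta_k\gamma_k\le Ce_n^{1-\theta}.$$

So the orbit converges. Its limit is stationary because $\sum\eta_n=\infty$.

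Translate the limit to $0$ and put $\rho_n=(\|x_n\|^2+t_n^{-2\sigma})^{1/2}$. From (5.1), the last estimate and (F1),

$$|\rho_{n+1}-\rho_n|\le C\eta_n\gamma_n,\qquad\rho_n\le Ce_n^{1-\theta},\qquad e_n\le C\rho_n\gamma_n.\tag{5.3}$$

Since $\gamma_n\le C\rho_n$, we also have $\rho_{n+1}/\rho_n\to1$.

*Step 2: for irrational $l>2+1/\sigma$ and large $n$, $e_n\le\rho_n^l$ implies $e_{n+1}\le\rho_{n+1}^l$.* Suppose that this fails for infinitely many $n$, and restrict to those $n$. Then $\rho_{n+1}^l<e_{n+1}<e_n\le\rho_n^l$, so $e_n\sim\rho_n^l$. Moreover $e_{n+1}/e_n>(\rho_{n+1}/\rho_n)^l$, and Bernoulli's inequality gives

$$\frac{e_n-e_{n+1}}{e_n}\le\frac l2\cdot\frac{\rho_n^2-\rho_{n+1}^2}{\rho_n^2}.$$

By (5.1) and (5.2),

$$\frac{\rho_n^2\gamma_n^2}{3le_n}\le x_n\cdot v_n+\sigma t_n^{-2\sigma-1}+o(\rho_n\gamma_n).\tag{5.4}$$

The right side is at most $C\rho_n\gamma_n$. Together with (5.3), this yields $\rho_n\gamma_n\asymp e_n\asymp\rho_n^l$, and so $t_n^{-\sigma-1}\le C\rho_n^{l-1}$. As $l-1>1+1/\sigma$, it follows that $t_n^{-\sigma}=o(\rho_n)$.

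Thus $\|x_n\|\sim\rho_n$ and $t_n^{-2\sigma-1}=o(\rho_n\gamma_n)$. Consequently $E(x_n)\asymp\|x_n\|^l$, while (5.4) gives $x_n\cdot v_n\ge c\|x_n\|\|v_n\|$. Since $l$ is irrational, this contradicts (F2).

*Step 3: the alternative.* Put $l_n=\log e_n/\log\rho_n$ and $L=\limsup l_n$. By (5.3), $L<\infty$.

For $l>\max(L,2)$ we have $\rho_n\le e_n^{1/l}$. Then (5.2) and (5.3) give $e_n-e_{n+1}\ge c\eta_ne_n^{2-2/l}$, and convexity gives $e_{n+1}^{2/l-1}-e_n^{2/l-1}\ge c\eta_n$. Summing, we obtain

$$\rho_n\le Ct_n^{-1/(l-2)}.\tag{5.5}$$

If $L<3$, the orbit is therefore fast.

Let $L\ge3$. Step 2 shows that $l_n\to L$. Given $n$, let $m$ be the least index such that $\rho_k\le2\rho_n$ for $m\le k\le n$. Then $m\to\infty$ with $n$, and $\rho_m\ge\frac32\rho_n$. For $2<l<L$, the Cauchy–Schwarz inequality, (5.2) and (5.3) give

$$\tfrac14\rho_n^2\le C\Big(\sum_{k=m}^{n-1}\eta_k\gamma_k\Big)^2\le Ct_ne_m\le Ct_n\rho_n^l.$$

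Combined with (5.5), this shows that $\rho_n=t_n^{-\nu+o(1)}$, where $\nu=1/(L-2)\le1<\sigma$. Hence $\|x_n\|\sim\rho_n$.

Finally, $\gamma_n\ge ce_n/\rho_n=t_n^{-1-\nu+o(1)}$, so $\gamma_n\sim\|v_n\|$. Now (5.1) gives (3.1). ∎

A *monomial of order $\alpha$* is a function $\tau^{-\alpha}(\log\tau)^m$, where $m\ge0$ is an integer. Let $\mathcal P$ consist of the finite linear combinations of monomials of positive order. A sequence is *expandable* if, for each $K$, it equals $Q(\tau_n)+O(n^{-K})$ for some $Q\in\mathcal P$. It is *flat* if it is $O(n^{-K})$ for every $K$.

An expandable real sequence that is not flat has a leading term $A\tau_n^{-\alpha}(\log\tau_n)^m$ with $A\ne0$. Taking $K>\alpha+1$, we see that its increments are asymptotic to $-\alpha A\tau_n^{-\alpha-1}(\log\tau_n)^m$. Such a sequence is therefore eventually strictly monotone.

**Lemma 5.2** *Let $\mu\in\mathbf R$ and $\mathcal Ly_n=(y_{n+1}-y_n)/\eta_n+\mu y_n$. Suppose that $y_n\to0$ and $\mathcal Ly_n=Q(\tau_n)+O(n^{-K})$ with $Q\in\mathcal P$. If $0<K'<K-(1-a)$, then $y_n=Q_1(\tau_n)+O(n^{-K'})$ for some $Q_1\in\mathcal P$.*

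*Proof.* Let $\phi$ be a monomial of order $\alpha$.

If $a<1$ and $\mu\ne0$, Taylor's formula expands $\mathcal L(\phi/\mu)-\phi$ in monomials of order at least $\alpha+1-a$.

If $a=1$ or $\mu=0$, the equation $\kappa^{-1}\tau^a\psi'+\mu\psi=\phi$ has a solution $\psi$ equal to $\tau^{1-a-\alpha}$ times a polynomial in $\log\tau$. Then $\mathcal L\psi-\phi$ expands in monomials of order at least $\alpha+1$.

After subtracting finitely many such terms from $y_n$, we obtain a sequence $z_n$ of at most polynomial growth with $\mathcal Lz_n=O(n^{-K})$. There are three cases.

- Let $\mu=0$. Summation gives $z_n=A+O(n^{1-a-K})$ for a constant $A$.
- Let $a<1$ and $\mu\ne0$. Since $1/n=o(\eta_n)$, the sequence $s_n=n^Kz_n$ satisfies $s_{n+1}=(1-(\mu+o(1))\eta_n)s_n+O(\eta_n)$. For $\mu>0$ it is bounded. For $\mu<0$ it is bounded too, since otherwise it would grow at least like $e^{ct_n}$, which is faster than any power of $n$.
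- Let $a=1$. The homogeneous equation has the solution $\phi_n=\Gamma(\tau_n-\mu\kappa)/\Gamma(\tau_n)\sim\tau_n^{-\mu\kappa}$, which has a full expansion in the powers $\tau_n^{-\mu\kappa-i}$. The increments of $z_n/\phi_n$ are $O(n^{\mu\kappa-K-1})$. Hence $z_n=A\phi_n+O(n^{-K}\log n)$.

In each case $y_n$ is a finite combination of monomials plus $O(n^{-K'})$. The terms of nonpositive order cancel because $y_n\to0$. ∎

**Lemma 5.3** *If the orbit is fast and $h$ is analytic near $(0,0)$, then $h(x_n,\eta_n)-h(0,0)$ is expandable.*

*Proof.* Write (2.4) as

$$x_{n+1}=(I-\eta_nH)x_n+\eta_nZ(x_n,\eta_n).\tag{5.6}$$

Here $Z$ is analytic, $Z=O(\|x\|^2+|\eta|)$ and $D_xZ=O(\|x\|+|\eta|)$.

We first show that $x_n=O(n^{-\delta})$ for some $\delta\in(1-a,a]$. For $a<1$ this follows from the definition of a fast orbit.

Let $a=1$, and put $P=P(0)$ and $s_n=\sup_{k\ge n}\|x_k\|$. Since $\sum\eta_k\|x_k\|<\infty$,

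$$\varepsilon_n:=\sum_{k\ge n}\eta_k\|Z(x_k,\eta_k)\|\le o(1)s_n+C/n.$$

The matrix $I-\eta_kH$ does not shorten vectors in the range of $I-P$, and $x_k\to0$. Hence $\|(I-P)x_k\|\le\varepsilon_n$ for $k\ge n$. On the range of $P$, its norm is at most $1-c\eta_k$. So, for a fixed large integer $\Lambda$, we have $\|Px_k\|\le s_n/4+\varepsilon_n$ when $k\ge\Lambda n$. Thus $s_{\Lambda n}\le s_n/2+C/n$ for large $n$, which gives the claimed decay.

Now suppose that $x_n=Q(\tau_n)+O(n^{-K})$ with $Q\in\mathcal P^d$ and $K\ge\delta$. This holds initially with $Q=0$ and $K=\delta$. The bound on $D_xZ$ and Taylor's formula give

$$Z(x_n,\eta_n)=Z(Q(\tau_n),\eta_n)+O(n^{-K-\delta})=\tilde Q(\tau_n)+O(n^{-K-\delta}),\qquad\tilde Q\in\mathcal P^d.$$

Apply Lemma 5.2 to (5.6) in an eigenbasis of $H$. This increases $K$ by the fixed amount $(\delta-1+a)/2$. By induction $x_n$ is expandable, and Taylor's formula gives the assertion for $h$. ∎

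**Lemma 5.4** *Suppose that $2\lambda\eta_n\ne J$ for all $n$.*

(1) *Each step in* (2.2) *maps $\mathbf R^d$ onto itself, and the preimage of a null set under it is null.*

(2) *Let $P_0$ be an orthogonal projection of rank $r$, and let $M$ be a bounded analytic submanifold of dimension $d-r$. Let $S\subset M$ be a set of stationary points that is null in $M$, with $\|P(y)-P_0\|\le1/4$ on $S$. Then the initial points of fast orbits with limit in $S$ form a null set.*

*Proof.* (1) A step is the gradient of a function $\Phi$ equal to $\frac12(1-2\lambda\eta_n/J)\|W\|^2$ plus a bounded function. For each $Y$, the function $\Phi(W)-Y\cdot W$ attains a minimum or a maximum. So the step is onto.

By Sard's theorem its Jacobian determinant is not identically zero. Being analytic, it is nonzero almost everywhere. The inverse function theorem now gives the claim about preimages.

(2) Let $\Omega_N$ be the set of values $x_N$ of orbits with a limit $y\in S$ such that

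$$t_n\|x_n-y\|\le1\quad(n\ge N),\qquad\sum_{n\ge N}\eta_n(\|x_n-y\|+\eta_n)\le\varepsilon.$$

For fixed $\varepsilon>0$, every orbit in question has $x_N\in\Omega_N$ for all large $N$. By (1), it suffices to show that $\Omega_N$ is null for large $N$.

Take two such orbits $x_n\to y$ and $x_n'\to y'$. Put $z_n=x_n-x_n'$, $\Delta=\|y-y'\|$ and $P=P(y)$. Both orbits lie in a fixed bounded set for $n\ge N$, so (2.4) gives

$$\|z_{n+1}-(I-\eta_n\nabla^2E(y))z_n\|\le C_1\eta_n\big(\|x_n-y\|+\|x_n'-y'\|+\eta_n+\Delta\big)\|z_n\|.$$

Fix $\varepsilon=1/(12C_1)$. Take $N$ so large that $\eta_N\le1$ and $\eta_N\|\nabla^2E\|\le1$ on $S$.

Let $m\ge N$ satisfy $\Delta(t_m-t_N)\le\varepsilon$, and put $s=\max_{N\le n\le m}\|z_n\|$. The errors above, summed over $N\le n<m$, are at most $s/4$. Estimating forwards on the range of $P$ and backwards on its complement, we get

$$\|Pz_n\|\le\|Pz_N\|+s/4,\qquad\|(I-P)z_n\|\le\|z_m\|+s/4\qquad(N\le n\le m).$$

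Hence $s\le2\|Pz_N\|+2\|z_m\|$. Since $\|P-P_0\|\le1/4$,

$$\|z_N\|\le4\|P_0z_N\|+4\|z_m\|\le4\|P_0z_N\|+4\Delta+8/t_m.$$

If $\Delta=0$, let $m\to\infty$. Otherwise choose the largest admissible $m$, for which $2t_m\ge t_{m+1}>\varepsilon/\Delta$. In both cases

$$\|x_N-x_N'\|\le4\|P_0(x_N-x_N')\|+C\|y-y'\|.$$

Thus $\Omega_N$ is a Lipschitz image of a subset of $(\operatorname{range}P_0)\times S$. This product is null in a $d$-dimensional manifold, so $\Omega_N$ is null. ∎

The next two lemmas concern the rates (1.1). The first adapts the invariant ideal argument familiar from analytic differential equations.

**Lemma 5.5** *Let $a=1$, let $x_n\to0$, and let $h$ be analytic near $(0,0)$. If $h(x_n,\eta_n)$ is flat, then it is zero for all large $n$.*

*Proof.* For an analytic germ $h$, define

$$\mathcal Dh(x,\eta)=\frac1\eta\Big[h\Big(T(x,\eta),\frac\eta{1+\beta\eta}\Big)-h(x,\eta)\Big].$$

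The bracket vanishes at $\eta=0$, so $\mathcal Dh$ is an analytic germ. It satisfies

$$h(x_{n+1},\eta_{n+1})-h(x_n,\eta_n)=\eta_n\,\mathcal Dh(x_n,\eta_n).\tag{5.7}$$

The germs that are flat along the orbit form an ideal, and by (5.7) this ideal is invariant under $\mathcal D$. The ring of analytic germs is Noetherian, so the ideal has a finite vector of generators $\mathbf h$. Then $\mathcal D\mathbf h=A\mathbf h$ for a matrix $A$ of analytic germs.

Consequently, for all $n$ beyond some $N$, we have $C\eta_n\le1/2$ and

$$\|\mathbf h(x_{n+1},\eta_{n+1})\|\ge(1-C\eta_n)\|\mathbf h(x_n,\eta_n)\|.$$

If one of these vectors were nonzero, all later ones would have norm at least $cn^{-C'}$, because $\eta_n=O(1/n)$. This contradicts flatness. So the generators, and hence $h$, vanish along a tail of the orbit. ∎

**Lemma 5.6** *Let $a=1$ and $x_n\to0$. For each large integer $N$ there is a curve $y(\tau)\to0$ with $y(\tau_n)-x_n=O(n^{-N})$ and the following property. Put $t=\beta^{-1}\log\tau$ and $\zeta=(\beta\tau)^{-1/2}$. There is a local analytic embedding $\iota$ into some $\mathbf R^D$, with $\iota(0)=0$, such that $\chi(t)=\iota(y,\zeta)$ solves $\dot\chi=-\nabla f(\chi)$ for large $t$, with $f$ analytic near $0$.*

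*Proof.* Consider the system

$$\frac{dy}{d\tau}=\eta X(y,\eta),\qquad\frac{d\eta}{d\tau}=-\beta\eta^2,\qquad X=-\nabla E(y)+\sum_{k=1}^{N-1}\eta^kb_k(y).\tag{5.8}$$

The second equation has the solution $\eta=1/(\beta\tau)$, which equals $\eta_n$ at $\tau_n$.

If all $b_k=0$, the $y$-component of the time-one map is $T(y,\eta)+O(\eta^2)$. Adding $\eta^kb_k$ to $X$ changes it by $\eta^{k+1}b_k(y)+O(\eta^{k+2})$. We can therefore choose analytic $b_k$ successively so that it equals $T(y,\eta)+O(\eta^{N+1})$ near $y=0$.

Multiply $X$ by a fixed smooth cutoff in $y$ that equals $1$ near $0$. For sufficiently small $\eta$, depending on $N$, the resulting field has a global Lipschitz constant $\Lambda$ independent of $N$. Let $y^{(m)}$ be the solution with $y^{(m)}(\tau_m)=x_m$. For large $\tau\le\tau_{m+1}$, Gronwall's inequality gives

$$\|y^{(m+1)}(\tau)-y^{(m)}(\tau)\|\le C\tau_m^{-N-1}(\tau_{m+1}/\tau)^{\Lambda/\beta}.$$

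If $N>\Lambda/\beta$, these solutions converge to a solution $y$. Summing over $m\ge n$ gives $y(\tau_n)-x_n=O(n^{-N})$. In particular $y(\tau)\to0$, so the cutoff is eventually inactive.

Write $X=-\nabla E+\zeta^2b$, with $b$ analytic in $(y,\zeta)$. In the time $t$, system (5.8) becomes

$$\dot y=-\nabla E+\zeta^2b,\qquad\dot\zeta=-\tfrac\beta2\zeta.$$

Direct multiplication shows that this field equals $-A\nabla F$, where

$$F=E(y)+\frac\beta4\zeta^2,\qquad A=\begin{pmatrix}I&-\dfrac{2\zeta}\beta b\\[2mm]-\dfrac{2\zeta}\beta b^T&1+\dfrac4{\beta^2}\,b\cdot\nabla E\end{pmatrix}.$$

The matrix $A$ is symmetric and analytic, and it equals $I$ at the origin. So near the origin this is the gradient flow of $F$ for the analytic metric $A^{-1}$.

Let $\iota$ be an isometric embedding from (F4), and let $\pi$ be the nearest point projection onto its image, which is analytic near $0$. On the image, the Euclidean gradient of $f=F\circ\iota^{-1}\circ\pi$ is tangent and equals the Riemannian gradient. This proves the lemma. ∎

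The following fact is known (see [10]). We derive it from (F3) for completeness.

**Lemma 5.7** *A trajectory as in* (F3) *either decays exponentially or satisfies $t^\nu\chi(t)\to u\ne0$ for a positive rational $\nu$.*

*Proof.* Let $f(\chi)\sim A\|\chi\|^l$. We have $l\ge2$ because $\nabla f(0)=0$.

Along any analytic arc issuing from $0$ in the set $\{Ar^l/2\le f\le2Ar^l\}$, we have $df/dr\sim lf/r$ and $\|dx/dr\|\to1$. By the curve selection lemma, $r\|\nabla f\|\ge(l-o(1))f$ on this set.

Parametrize the trajectory by $s=(f/A)^{1/l}\sim\|\chi\|$, and put $\omega=lAs^{l-1}/\|\nabla f\|$. Then $0<\omega\le1+o(1)$, the element of arc length is $\omega|ds|$, and

$$\frac{dt}{ds}=-\frac{\omega^2}{lAs^{l-1}}.$$

For $l=2$ this gives exponential decay.

Let $l>2$. By (F3), $\int_0^s\omega\sim s$. With the upper bound on $\omega$, this gives $\int_0^s|\omega^2-1|=o(s)$. Integration by parts then yields $t\sim s^{2-l}/(Al(l-2))$. Since $\chi/\|\chi\|$ converges, the claim holds with $\nu=1/(l-2)$. ∎

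We now prove the theorems, beginning with boundedness.

**Proof of Theorem 3.2** Put $\varepsilon_n=2\lambda\eta_n/J$, so that $\varepsilon_n\le1$ for large $n$. By (B1), each step of such an epoch satisfies

$$\|w_0^{k+1}\|\le(1-\varepsilon_n)\|w_0^k\|+\varepsilon_nC,\qquad\|w_i^{k+1}\|\le(1-\varepsilon_n)\|w_i^k\|+\varepsilon_nC\|w_0^k\|\quad(i\ge1).$$

The first inequality bounds $w_0^k$. The second then bounds the other weights. ∎

**Proof of Theorem 3.1** By Theorem 3.2 and Lemma 5.1, only fast orbits need to be considered. For these, $E(x_n)-E(W^*)$ is expandable by Lemma 5.3. So it is flat or eventually strictly monotone. Lemma 5.5 now gives (ii).

For (i), let $y_0$ be stationary and put $r=\operatorname{rank}P(y_0)$. By the implicit function theorem, $y_0$ has a bounded neighbourhood $U$ in which

$$M=\{y\in U:P(y_0)\nabla E(y)=0\}$$

is a connected analytic manifold of dimension $d-r$. It contains all stationary points in $U$. We take $U$ so small that $\|P(y)-P(y_0)\|\le1/4$ whenever $y\in U$ and $\operatorname{rank}P(y)=r$.

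On $M\times\mathbf R$, one of the following holds.

1. $\nabla E(T(y,\eta))\equiv0$.
2. $\nabla E(T(y,\eta))=\eta^kB(y,\eta)$, where $k\ge0$, $B$ is analytic and $B(\cdot,0)\not\equiv0$.

In case 1, put $S=\emptyset$. In case 2, let $S$ consist of the stationary $y\in M$ with $\operatorname{rank}P(y)=r$ and $B(y,0)=0$. Then $S$ is null in $M$.

For each $r$, countably many such neighbourhoods cover the stationary points with $\operatorname{rank}P(y)=r$. The stationary set is itself null, since $E$ is analytic and nonconstant. By Lemma 5.4, after discarding a null set of initial points, we may assume that $v_n\ne0$ for all $n$ and that $W^*\in U\setminus S$ for one of these neighbourhoods with $r=\operatorname{rank}P(W^*)$.

In case 2 we then have $k\ge1$, because $k=0$ would put $W^*$ in $S$. So in both cases $M$ consists of stationary points. Its tangent space at $W^*$ has dimension $d-r$ and lies in the kernel of the Hessian, which has $r$ positive eigenvalues. The Hessian is thus positive definite on the normal space. Near $W^*$, it follows that

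$$E(x)-E(W^*)\asymp\operatorname{dist}(x,M)^2\asymp\|\nabla E(x)\|^2.$$

In case 1, consider the analytic function

$$\Theta(x,\eta)=\eta^{-2}\big[E(T(x,\eta))-E(x)+\eta\|\nabla E(x)\|^2\big].$$

For $y\in M$ near $W^*$ and small $\eta$, we have $T(y,\eta)\in M$. So $\Theta$ and $\nabla_x\Theta$ vanish at $(y,\eta)$. Hence $|\Theta(x,\eta)|\le C\|\nabla E(x)\|^2$ near $(W^*,0)$, and for large $n$,

$$E(x_{n+1})-E(x_n)\le-\eta_n(1-C\eta_n)\|v_n\|^2<0.$$

In case 2, let $y_n$ be the point of $M$ nearest to $x_n$. If $E(x_n)-E(W^*)$ were flat, then $x_n-y_n$ and $v_{n+1}$ would be flat. But

$$v_{n+1}=\eta_n^kB(y_n,\eta_n)+O(\|x_n-y_n\|),\qquad B(y_n,\eta_n)\to B(W^*,0)\ne0,$$

which is a contradiction. So $E(x_n)-E(W^*)$ is eventually strictly monotone. It is eventually nonnegative and tends to zero, so it decreases. ∎

**Proof of Theorem 3.3** Convergence follows from Theorem 3.2, Lemma 5.1 and the estimate $W^{nJ+j}-x_n=O(\eta_n)$ for $0\le j<J$. The limit of $\log\|x_n-W^*\|/\log n$ exists by Lemma 5.3 for fast orbits, and by Lemma 5.1 for the others.

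Let $a=1$ and suppose that the orbit is fast. If $x_n$ is flat, Lemma 5.5 gives (a). Otherwise Lemma 5.3 gives a leading part $\tau_n^{-\alpha}Q(\log\tau_n)$ of $x_n$, with $\alpha>0$ and a nonzero vector polynomial $Q$. By (5.6),

$$\beta\tau_n(x_{n+1}-x_n)+Hx_n=Z(0,\eta_n)+O\big((\|x_n\|+\eta_n)\|x_n\|\big).\tag{5.9}$$

Here $Z(0,\eta)=\eta R(0,\eta)$ is a power series in $\eta$. Comparing the terms of order $\alpha$ gives

$$\beta Q'+(H-\alpha\beta I)Q=w,$$

where $w$ is a constant vector that vanishes unless $\alpha$ is an integer.

Work in an eigenbasis of $H$. A component of $Q$ with eigenvalue $\mu_i\ne\alpha\beta$ is the constant $w_i/(\mu_i-\alpha\beta)$. A component with eigenvalue $\alpha\beta$ is affine with slope $w_i/\beta$. This proves all the assertions of (b).

Now suppose that the orbit is not fast, and apply Lemma 5.6. Exponential decay of $\chi$ would give $x_n=O(n^{-c})$, which is excluded. By Lemma 5.7, $t^\nu\chi(t)$ has a nonzero limit. So does $t^\nu(y,\zeta)$, since $\iota$ is an embedding. As $\zeta$ decays exponentially in $t$, we obtain $(\log n)^\nu x_n\to u\ne0$.

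We have $\nu\le1$ because the orbit is not fast. If $Hu\ne0$, then $\eta_n\|v_n\|\asymp n^{-1}(\log n)^{-\nu}$, contradicting the summability in Lemma 5.1. Hence (c) holds. ∎

**Proof of Theorem 3.4** By (2.2), $\varphi(W^{nJ+j})=h(x_n,\eta_n)$ for a function $h$ analytic near $(0,0)$. In cases (a) and (b) the orbit is fast, so Lemmas 5.3 and 5.5 give the result.

In case (c), put $h_1=\mathcal Dh$. By (5.7), it suffices to show that $h_1(x_n,\eta_n)$ eventually has constant sign. If this sequence is flat, Lemma 5.5 applies. Otherwise, after changing the sign of $h$ if necessary, there is a positive integer $K$ such that $h_1(x_n,\eta_n)\ge2\eta_n^K$ for infinitely many $n$.

Apply Lemma 5.6 with $N>K$. The quantity $h_1(y,\zeta^2)-\zeta^{2K}$ is an analytic function of $\chi$, since $(y,\zeta)=\iota^{-1}(\pi(\chi))$. It is positive at arbitrarily large times. By (NO), it is positive at all large times. Therefore

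$$h_1(x_n,\eta_n)\ge\eta_n^K-O(n^{-N})>0$$

for all large $n$. ∎

## References

[1] Shao, H., Wu, W. and Liu, L., Convergence of online gradient method with penalty for BP neural networks, *Commun. Math. Res.*, **26**(2010), 67–75.

[2] Wu, W., Feng, G., Li, Z. and Xu, Y., Deterministic convergence of an online gradient method for BP neural networks, *IEEE Trans. Neural Networks*, **16**(2005), 533–540.

[3] Zhang, H., Wu, W., Liu, F. and Yao, M., Boundedness and convergence of online gradient method with penalty for feedforward neural networks, *IEEE Trans. Neural Networks*, **20**(2009), 1050–1054.

[4] Wang, J., Wu, W. and Zurada, J. M., Computational properties and convergence analysis of BPNN for cyclic and almost cyclic learning with penalty, *Neural Networks*, **33**(2012), 127–135.

[5] Li, X., Milzarek, A. and Qiu, J., Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality, *SIAM J. Optim.*, **33**(2023), 1092–1120.

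[6] Josz, C., Lai, L. and Li, X., Proximal random reshuffling under local Lipschitz continuity, arXiv:2408.07182.

[7] Mordukhovich, B. S. and Pérez-Aros, P., Inexact proximal random reshuffling in nonconvex optimization, arXiv:2611.15916.

[8] Gürbüzbalaban, M., Ozdaglar, A. and Parrilo, P. A., Convergence rate of incremental gradient and incremental Newton methods, *SIAM J. Optim.*, **29**(2019), 2542–2565.

[9] Kurdyka, K., Mostowski, T. and Parusiński, A., Proof of the gradient conjecture of R. Thom, *Ann. of Math.*, **152**(2000), 763–792.

[10] Choi, B. and Hung, P.-K., Thom's gradient conjecture for nonlinear evolution equations, arXiv:2405.17510.

[11] Hairer, E., Lubich, C. and Wanner, G., Geometric Numerical Integration, 2nd ed., Springer, Berlin, 2006.

[12] Benaïm, M., Dynamics of stochastic approximation algorithms, Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, 1999, 1–68.

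[13] Panageas, I., Piliouras, G. and Wang, X., First-order methods almost always avoid saddle points: the case of vanishing step-sizes, arXiv:1906.07772.

[14] Muşat, A.-A. and Boumal, N., A non-autonomous center-stable set theorem for saddle avoidance in optimization, arXiv:2603.02782.

[15] Non-oscillation of real analytic gradient trajectories, preprint, arXiv:2612.21513.

[16] Non-oscillation of gradient trajectories for definable potentials, preprint, arXiv:2612.33902.

[17] Han, Q. and Hong, J.-X., Isometric Embedding of Riemannian Manifolds in Euclidean Spaces, Amer. Math. Soc., Providence, 2006.
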